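# FedAPA Is Minimax Optimal: Tight Communication Complexity of Nonconvex Federated Prototype Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prototype-based federated learning (FL), each client trains against class prototypes computed in the previous round. Guo, Mao and Ho proved that their FedAPA algorithm makes the mean squared gradient at most $\varepsilon$, provided that the prototype weight $\lambda$ is $O(\varepsilon)$. Their gradient is taken at the old prototypes, so the guarantee does not determine how much communication is needed. We prove the guarantee also at the prototypes of the output models, for $\lambda=O(\sqrt\varepsilon)$ and without bounded gradients. With at most $T$ rounds and $K$ stochastic gradients per client, suitably tuned FedAPA has error of order
$$
\frac{L\Delta}{K}+\sigma\sqrt{\frac{L\Delta}{K}}+\min\Big\{\ell b,\ \rho^2+\Big(\frac{\ell\rho\Delta}{T}\Big)^{2/3}\Big\},
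$$
where $\ell$, $b$ and $\rho$ measure the smoothness, range and prototype sensitivity of the weighted regularizer. We show that no randomized algorithm improves this rate by more than an absolute constant, even with messages of unlimited size. Between the error floor and the accuracy reachable in one round, the optimal number of rounds is therefore $\Theta(1+\ell\rho\Delta\varepsilon^{-3/2})$. Finally, we show that a floor of order $\lambda^2$ occurs for FedAPA's actual contrastive losses.

## I. Introduction

Exchanging class prototypes lets devices with different data and architectures train together at a small communication cost [2]. FedAPA [1] applies this idea to Wi-Fi crowd counting. Its server forms similarity-weighted prototypes, and its clients add contrastive terms to their classification losses.

The main theorem of [1] bounds the average squared gradient of client $i$ by
$$
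\frac{2\Delta_i}{K\eta}+L\eta\sigma^2+2\rho G,\qquad \rho:=\lambda\Gamma k_{\rm glob},\tag{1}
$$
where $G^2$ bounds the second moment of the stochastic gradients. To reach accuracy $\varepsilon$, it requires $\rho\le\varepsilon/(6G)$.

This leaves two issues. First, the admissible weight $\lambda$ shrinks linearly with $\varepsilon$. Second, the gradients in (1) use *stale* prototypes, namely those from the start of the round. A client can make such gradients small in one long round, and then be far from stationary once the prototypes are recomputed. To count rounds meaningfully, one needs stationarity at the *fresh* prototypes produced by the output models.

This paper determines the optimal rate for the fresh criterion. Its contributions are three-fold:

- We bound both the stale and the fresh gradients of unmodified FedAPA, without $G$. Accuracy $\varepsilon$ requires only $\rho\le\sqrt\varepsilon/32$ and $O(1+\ell\rho\Delta\varepsilon^{-3/2})$ rounds.
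- We prove a matching lower bound for all randomized algorithms, including the dependence on the number of clients. This is the main technical result. It shows that FedAPA is simultaneously optimal, up to constants, in rounds, stochastic gradients and error floor.
- We construct an instance with FedAPA's own losses and aggregation rule on which every tuple of models has error $\Omega(\lambda^2)$.

**Table I. Key notations.**

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal C_i$ | Number of clients; classes held by client $i$ |
| $M$, $\pi_i$ | $M=\sum_i\lvert\mathcal C_i\rvert$; $\pi_i=\lvert\mathcal C_i\rvert/M$ |
| $S,T,K,\eta$ | Steps per round; rounds; total steps; step size |
| $L,\sigma^2,\Delta$ | Smoothness; gradient variance; largest initial gap |
| $k_{\rm glob}=L_w\sqrt M$ | Prototype-movement constant of [1] |
| $\ell=\lambda L_\Phi$ | Smoothness of the weighted regularizer |
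| $\rho=\lambda\Gamma k_{\rm glob}$ | Its sensitivity to the models behind the prototypes |
| $b=\lambda\min\{B_\Phi,2\Gamma\sqrt M\}$ | Bound on its change in one refresh |

Section II reviews earlier work. Section III states the problem, and Section IV recalls the algorithm. Section V presents the results, and Sections VI and VII discuss them and conclude. All proofs are in Appendix A.

## II. Related Works

### A. Convergence of Prototype-Based FL

FedProto [2] combines the nonconvex SGD analysis of [9] with a bound on the loss change at each refresh. FedAPA [1] and FedHPro [4] follow this pattern, and their bounds retain a term proportional to a gradient bound. FedNH [3] controls the refresh by slowing the server's prototype update. FedBCS+ [5] represents it by an assumed perturbation constant. These analyses give sufficient conditions. We also prove necessary ones.

### B. Learning With Decision-Dependent Losses

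Fresh stationarity is the federated counterpart of first-order performative stability [6], [7]. The closest upper bounds are those of Li and Wai [7] for a single learner. With exact gradients, their Theorem 1 gives $O(L\Delta/T+\rho^2)$. Under bounded gradients, their lazy scheme has rate $O(T^{-1/2})$ and floor $O(\rho^2+\rho\sigma/\sqrt S)$. Our bound on stale gradients adapts their absorption argument to many clients. Our round count for fresh gradients improves on $L\Delta/\varepsilon$ by the factor $(\ell/L)(\rho/\sqrt\varepsilon)$. The computational hardness of performative stability is studied in [8].

### C. Lower Bounds

The optimal gradient complexity of smooth nonconvex optimization is due to [10], [11]. We borrow three devices from earlier lower bounds:

1. splitting a chain between two groups of machines [12];
2. hiding it by a random rotation and a bounded retraction [10], [13];
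3. building a map with large displacement around a long path [14], [15].

The new ingredient is a chain of long descents separated by flat regions. A client is pushed out of a flat region only by a small tilt, which the prototypes of other clients switch on.

## III. Preliminaries and Problem Statement

### A. Prototypes and Local Objectives

Let $\mathbf w=(w_1,\dots,w_N)$ collect the client models. The prototype $\mathbf p_i^c$ is the mean output of the encoder $\mathbf r_i$ on the class-$c$ data of client $i$. Write $\mathbf P(\mathbf w)$ for the stack of all $M$ uploaded prototypes. Client $i$ has the objective
$$
F_i(w;\mathbf P)=f_i(w)+\lambda\Phi_i(w;\mathbf P),
$$
where $f_i$ is its classification loss. Aggregation and padding are functions of $\mathbf P$, so we include them in $\Phi_i$. The symbol $\nabla$ always refers to the first argument.

### B. Algorithms and Error

An algorithm is given initial models $\mathbf w_0$ and their prototypes. In each of $T$ rounds, the clients work separately and then exchange arbitrary messages. A client may request a stochastic gradient of its own objective at any $w$ and any stack of prototypes from the unit ball. It may also evaluate its own prototypes at any $w$. It makes at most $K$ calls of each type in total. Shared randomness is allowed.

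The error of an output $\hat{\mathbf w}$ is
$$
\operatorname{err}(\hat{\mathbf w})=\max_i\ \mathbb E\big\|\nabla F_i(\hat w_i;\mathbf P(\hat{\mathbf w}))\big\|^2 .
$$

## IV. FedAPA

### A. Server Aggregation

For each class $c$ held by client $i$, the server of [1] computes
$$
\mathbf q_i^c=\sum_j\alpha_{ij}^c\mathbf p_j^c,\qquad \alpha_{ij}^c\propto\exp\big(\cos(\mathbf p_i^c,\mathbf p_j^c)/\tau\big).
$$
The sum runs over all clients holding $c$, and the weights sum to one. Missing classes are padded with averages.

### B. Local Training

For anchors $\mathbf A=(\mathbf a^c)_c$, let $\phi_i(w;\mathbf A)$ be the mean cross-entropy, on the data of client $i$, of the logits $\cos(\mathbf r_i,\mathbf a^c)/\tau$. FedAPA uses
$$
\Phi_i(w;\mathbf P)=\phi_i(w;\mathbf Q_i)+\frac1N\sum_j\phi_i(w;\mathbf P_j),\tag{2}
$$
where $\mathbf Q_i=(\mathbf q_i^c)_c$ and $\mathbf P_j=(\mathbf p_j^c)_c$.

As in [1, Theorem 2], we start counting after warm-up, so $\lambda$ is constant. For $0\le k<K=TS$, put $\underline k=S\lfloor k/S\rfloor$. The update is $w_{i,k+1}=w_{i,k}-\eta g_{i,k}$, where $g_{i,k}$ estimates
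$$
d_{i,k}=\nabla F_i(w_{i,k};\mathbf P(\mathbf w_{\underline k})).
$$
Define the stale and fresh averages
$$
a_i=\frac1K\sum_{k<K}\mathbb E\|d_{i,k}\|^2,\qquad
a_i^\star=\frac1K\sum_{k<K}\mathbb E\|\nabla F_i(w_{i,k};\mathbf P(\mathbf w_k))\|^2 .
$$
Bound (1) concerns $a_i$. If FedAPA outputs $\mathbf w_k$ for a uniformly random $k$, its error is $\max_i a_i^\star$.

## V. Convergence Analysis

### A. Assumptions

All constants are positive, except that $\sigma$ may vanish.

**Assumption 1 (Smoothness and initial gap).** Each $F_i(\cdot;\mathbf P)$ is $L$-smooth and at least $L_{\inf}$. Each $\Phi_i(\cdot;\mathbf P)$ is $L_\Phi$-smooth, and $\ell\le L$. Moreover, $\mathbb EF_i(w_{i,0};\mathbf P(\mathbf w_0))-L_{\inf}\le\Delta$ for all $i$.

**Assumption 2 (Stochastic gradients).** Given the past, each stochastic gradient is unbiased. Its mean squared error is at most $\sigma^2$.

**Assumption 3 (Representations).** Encoder outputs have norm at most one and are $L_w$-Lipschitz in the parameters.

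**Assumption 4 (Regularizer).** We have $0\le\Phi_i\le B_\Phi$, and $\Phi_i(w;\cdot)$ is $\Gamma$-Lipschitz in the Frobenius norm.

These are the conditions used in [1], with $L=L_{\max}$, $\Gamma=c_\Phi(\tau)(1+L_{\rm agg}(\tau))$ and $\Delta=\max_i\Delta_i$, but without $G$. The upper bounds need them only for stacks of the form $\mathbf P(\mathbf w)$.

### B. Convergence Results

**Theorem 1 (Stale and fresh stationarity).** *Let Assumptions 1–4 hold and let $0<\eta\le1/L$. Put*
$$
\mathcal E=\frac{2\Delta}{K\eta}+L\eta\sigma^2,\qquad
\mathcal A=\begin{cases}\mathcal E,&T=1,\\ 2\mathcal E+4\rho^2+4\rho\sigma/\sqrt S,&T>1.\end{cases}
$$
*Then every client of FedAPA satisfies*
$$
a_i\le\mathcal A,\qquad
a_i^\star\le2\mathcal A+8\ell\min\Big\{b,\ \rho\eta\big(S\sqrt{\mathcal A}+\sigma\sqrt S\big)\Big\}.\tag{3}
$$

The last term is the cost of staleness. When gradients have size $\sqrt\varepsilon$, it permits rounds of length $\eta S\asymp\sqrt\varepsilon/(\ell\rho)$. This determines the tuning below.

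**Corollary 1 ($\varepsilon$-stationarity).** *Given $\varepsilon>0$, set*
$$
\eta=\min\Big\{\frac1L,\frac{\varepsilon}{32L\sigma^2}\Big\},\qquad
S_0=\frac{\sqrt\varepsilon}{32\ell\rho\eta},\qquad K_0=\frac{64\Delta}{\eta\varepsilon}.
$$
*Then $a_i,a_i^\star\le\varepsilon$ for all $i$, with $K\le\lceil4K_0\rceil$, in each of the following cases:*

1. *$\lambda\le\sqrt\varepsilon/(32\Gamma k_{\rm glob})$, with $S=\lceil\min\{S_0,K_0\}\rceil$ and $T=\lceil2048\,\ell\rho\Delta\,\varepsilon^{-3/2}\rceil$.*
2. *$\varepsilon\ge16\ell b$, with $S=\lceil K_0\rceil$ and $T=1$.*

For comparison, the criterion in (1) coincides with the fresh one when $S=1$. In that case, [1] needs $\lambda=O(\varepsilon)$ and $O(L\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$ rounds. The round count in Corollary 1 depends on neither the noise nor the smoothness of the classification loss.

The next theorem shows that this count cannot be improved. Its condition on $\pi$ holds, for example, whenever $N\ge2$ clients hold equally many classes.

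**Theorem 2 (Lower bound for all algorithms).** *There is an absolute constant $c>0$ with the following property. Fix the constants in Assumptions 1–4 and the numbers $|\mathcal C_i|$, with $\Delta\ge b$ and $\max_i\pi_i\le2/3$. For all $T,K\ge1$ and every randomized algorithm, some instance satisfying the assumptions has*
$$
\sum_i\pi_i\,\mathbb E\|\nabla F_i(\hat w_i;\mathbf P(\hat{\mathbf w}))\|^2
\ \ge\ c\min\Big\{\ell b,\ \rho^2+\Big(\frac{\ell\rho\Delta}T\Big)^{2/3}\Big\}.\tag{4}
$$
*This holds even if each call returns exact values and all existing derivatives of $f_i$, $\Phi_i$ and the encoder, including derivatives in $\mathbf P$.*

Combining the two directions gives the minimax rate.

**Corollary 2 (Optimality of FedAPA).** *Under the conditions of Theorem 2, let $K\ge\sigma^2/(L\Delta)$ and put*
$$
\mathcal R=\frac{L\Delta}K+\sigma\sqrt{\frac{L\Delta}K}+\min\Big\{\ell b,\ \rho^2+\Big(\frac{\ell\rho\Delta}T\Big)^{2/3}\Big\}.
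$$
*Every algorithm with budgets $T$ and $K$ has worst-case error at least $c\mathcal R$, for an absolute $c>0$. Within the same budgets, FedAPA attains error at most $1024\,\mathcal R$.*

Thus the number of rounds needed to guarantee accuracy $\varepsilon$ over the class has three regimes.

**Table II. Optimal number of rounds.**

| Accuracy | Rounds |
|---|---|
| $\varepsilon\ge16\ell b$ | $1$ |
| $1024\rho^2\le\varepsilon<c\,\ell b$ | $\Theta(1+\ell\rho\Delta\varepsilon^{-3/2})$ |
| $\varepsilon<c\min\{\rho^2,\ell b\}$ | No dimension-independent budgets $T,K$ suffice |

The instances behind Theorem 2 use general regularizers. The last result shows that the specific form (2) does not remove the floor.

**Theorem 3 (A floor for the contrastive losses).** *Fix $\tau>0$ and a rational $\kappa\in(0,1)$. There are a two-class dataset with class frequencies $(1\pm\kappa)/2$, a smooth encoder with a cosine classifier, and a constant $c_{\tau,\kappa}>0$ with the following property. For all $N\ge1$ and $\lambda>0$, give every client this dataset, the cross-entropy loss and the regularizer (2). Then Assumptions 1–4 hold on all attainable prototypes, and*
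$$
\frac1N\sum_i\|\nabla F_i(w_i;\mathbf P(\mathbf w))\|^2\ge c_{\tau,\kappa}\lambda^2\qquad\text{for every }\mathbf w.
$$

Hence the order $\lambda=O(\sqrt\varepsilon)$ in Corollary 1 is necessary even for identical clients and unlimited computation.

## VI. Discussions

### A. Computation and Communication

Local steps reduce the first two terms of $\mathcal R$, but no local budget removes the term $(\ell\rho\Delta/T)^{2/3}$ from the worst case. Sending whole models or gradients does not remove it either. The exponent $2/3$ is not a loss relative to a $1/T$ rate, because
$$
(\ell\rho\Delta/T)^{2/3}\le\tfrac13\rho^2+\tfrac23\,\ell\Delta/T .
$$

### B. Scope

Optimality refers to the class defined by Assumptions 1–4, with $\Gamma$ the Lipschitz constant of the regularizer after aggregation. The dimension of the hard instances grows with $T$, and logarithmically with $K$. For the particular losses (2), we prove that the order of the floor in $\lambda$ is optimal, but we do not prove a round lower bound. The constants are not optimized. Like the analysis in [1], ours assumes full participation and plain SGD.

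## VII. Conclusion

The guarantee of [1] extends to fresh prototypes and to weights of order $\sqrt\varepsilon$, without bounded gradients. With the right round length, FedAPA attains the minimax rate under Assumptions 1–4. A better worst-case rate therefore requires additional structure in the problem.

## Appendix A. Convergence Analysis

### A. Notations

Write $\|\mathbf v\|_\pi^2=\sum_i\pi_i\|v_i\|^2$. Prototypes are averages of encoder outputs, so Assumption 3 gives
$$
\|\mathbf P(\mathbf v)-\mathbf P(\mathbf v')\|_F\le\min\{k_{\rm glob}\|\mathbf v-\mathbf v'\|_\pi,\ 2\sqrt M\}.\tag{5}
$$
The letters $c,C$ denote positive absolute constants.

Fix a smooth, concave, nondecreasing $h$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Define
$$
\Pi_R(w)=R\,h(\|w\|/R)\,w/\|w\|,\qquad \Pi_R(0)=0.
$$
This map is the identity on the ball of radius $R$. It is $1$-Lipschitz and bounded by $2R$, and its Jacobian is $(C/R)$-Lipschitz.

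### B. Upper Bounds

We first control the effect of a refresh on the gradient. The argument is Landau's classical interpolation inequality.

**Lemma 1 (Prototype refresh).** *Let $\psi=F_i(\cdot;\mathbf P(\mathbf v))-F_i(\cdot;\mathbf P(\mathbf v'))$ and $\delta=\min\{b,\rho\|\mathbf v-\mathbf v'\|_\pi\}$. Then $|\psi|\le\delta$ and $\|\nabla\psi\|^2\le4\ell\delta$ everywhere.*

*Proof.* The first claim follows from (5) and Assumption 4. The function $\psi$ is $2\ell$-smooth because $f_i$ cancels. With $z=\nabla\psi(w)$, smoothness gives
$$
2\delta\ge\psi\Big(w+\frac z{2\ell}\Big)-\psi\Big(w-\frac z{2\ell}\Big)\ge\frac{\|z\|^2}{2\ell}.\qquad\square
$$

**Proof of Theorem 1.** Let $a=\max_ia_i$, and index rounds by $t=0,\dots,T-1$.

*Step 1: Movement within a round.* Put
$$
m_t=\eta\Big(S\sum_{k=tS}^{tS+S-1}\mathbb E\|\mathbf d_k\|_\pi^2\Big)^{1/2}+\eta\sigma\sqrt S .
$$
For $0\le s\le S$, we have $\mathbb E\|\mathbf w_{tS+s}-\mathbf w_{tS}\|_\pi\le m_t$. Here the drift is bounded by Cauchy–Schwarz, and the noise by orthogonality of martingale differences. By concavity of the square root,
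$$
\frac1T\sum_tm_t\le\eta\big(S\sqrt a+\sigma\sqrt S\big).\tag{6}
$$

*Step 2: Stale gradients.* With prototypes fixed and $\eta\le1/L$, smoothness and Assumption 2 show that step $k$ changes $\mathbb EF_i$ by at most
$$
-\tfrac\eta2\mathbb E\|d_{i,k}\|^2+\tfrac12L\eta^2\sigma^2 .
$$
By Lemma 1, the refresh after round $t$ adds at most $\min\{b,\rho m_t\}$. In particular, $a$ is finite. Telescoping over the $K$ steps and $T-1$ refreshes, and using (6), gives
$$
a\le\mathcal E+2\rho\big(\sqrt a+\sigma/\sqrt S\big).
$$
The last term is absent if $T=1$. Since $2\rho\sqrt a\le a/2+2\rho^2$, we obtain $a\le\mathcal A$.

*Step 3: Fresh gradients.* Lemma 1 gives
$$
\|\nabla F_i(w_{i,k};\mathbf P(\mathbf w_k))\|^2\le2\|d_{i,k}\|^2+8\ell\min\{b,\rho\|\mathbf w_k-\mathbf w_{\underline k}\|_\pi\}.
$$
Take expectations, average over $k$, and apply Step 1. $\square$

**Proof of Corollary 1.** In case 1, $S_0\ge1/(\ell\eta)\ge1/(L\eta)\ge1$. Hence $S\le2S_0$ and $\sigma^2/S_0\le L\eta\sigma^2\le\varepsilon/32$. Also $T=\lceil K_0/S_0\rceil$, so $K_0\le K\le\lceil4K_0\rceil$ and $\mathcal E\le\varepsilon/16$. If $T>1$, then $S\ge S_0$. Thus, for every $T$,
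$$
\mathcal A\le\Big(\frac18+\frac1{256}+\frac1{8\sqrt{32}}\Big)\varepsilon\le0.16\,\varepsilon .
$$
Since $8\ell\rho\eta S_0=\sqrt\varepsilon/4$, bound (3) gives
$$
a_i^\star\le0.32\,\varepsilon+\tfrac14(0.8+0.25)\,\varepsilon<\varepsilon .
$$
In case 2, $\mathcal A=\mathcal E\le\varepsilon/16$ and $a_i^\star\le\varepsilon/8+8\ell b<\varepsilon$. $\square$

### C. Lower Bounds

Split the clients into an *even* and an *odd* group, each of $\pi$-weight in $[1/3,2/3]$. If some $\pi_i\ge1/3$, let that client form one group. Otherwise, add clients to one group until its weight first reaches $1/3$.

We build two instances $(\tilde f_i,\tilde\Phi_i,\tilde{\mathbf r}_i)$ in normalized units, with $\tilde F_i=\tilde f_i+\tilde\Phi_i$ and $\mathbf w_0=0$. The encoders ignore their inputs, so all prototypes of client $i$ equal $\tilde{\mathbf r}_i(w_i)$. For a parameter pair $(D,H)$, each instance has the following properties:

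- **(P1)** $\tilde f_i\ge0$ and $0\le\tilde\Phi_i\le C$. Both are $C$-smooth in $w$, and $\tilde F_i(0;\cdot)\le CH$.
- **(P2)** $\tilde\Phi_i$ is $(C/\sqrt M)$-Lipschitz in $\mathbf P$. The encoder is bounded by $C$ and is $(C/D)$-Lipschitz.

Each instance is a formula in finitely many orthonormal vectors of $\mathbb R^d$, arranged in blocks $U_0,U_1,\dots$. The initial prototypes depend only on $U_0$.

Fix $R,m>0$. Call a query $(w,\mathbf P)$ *$t$-blind* if $|\langle e,z\rangle|<m$ whenever $e$ belongs to a block after $U_t$ and $z$ is $\Pi_R(w)$ or a prototype in $\mathbf P$. For an encoder query or an output model, only $\Pi_R(w)$ is tested.

The *level-$t$ truncation* replaces all vectors after $U_t$ by zero. Call the instance *alternating* if, for $0\le t\le T$, the functions of each client with the parity of $t$ agree with their level-$t$ truncations near every $t$-blind query.

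**Lemma 2 (One block per round).** *Consider an alternating instance whose orthonormal vectors are uniformly random. Suppose that queried prototypes are bounded independently of $d$. If $d$ is large enough, then all output models of any algorithm with budgets $T,K$ are $T$-blind with probability at least $1/2$.*

*Proof.* Consider a modified run. In round $t=1,\dots,T$, answer clients with the parity of $t$ from the level-$t$ truncation, and the others from the level-$(t-1)$ truncation.

Messages received before round $t$ depend only on $U_0,\dots,U_{t-1}$ and the random seed. Hence a query answered at level $s$ depends only on $U_0,\dots,U_s$ and the seed. The same holds for the output with $s=T$.

Let $n'$ be the total number of vectors. Given these blocks, each later vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d-n'$. For each tested vector $z\neq0$,
$$
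\Pr(|\langle e,z\rangle|\ge m)\le2\exp\Big(-\frac{(d-n')m^2}{2\|z\|^2}\Big).
$$
The number and norms of the tested vectors are bounded independently of $d$. For large $d$, a union bound shows that, with probability at least $1/2$, every query is blind at its level and the output is $T$-blind. On this event, induction over the queries shows that the modified and true runs coincide. $\square$

The first instance produces the dependence on $T$.

**Lemma 3 (Descents started by prototypes).** *For every $D\ge10$, there is an alternating instance satisfying (P1) and (P2) with $H=TD$, such that every tuple of $T$-blind models obeys*
$$
\sum_i\pi_i\|\nabla\tilde F_i(w_i;\mathbf P(\mathbf w))\|^2\ge c.\tag{7}
$$

*Proof. Step 1: Geometry.* Let $n=T+2$, $U_0=\{e_{-1},e_0\}$, and $U_j=\{e_j\}$ for $1\le j\le n$. For a given client, let $J$ be the set of indices in $\{1,\dots,n\}$ with its parity.

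Put $Z=[-1,1]\cup\{D\}$, and define $\varphi$ by
$$
\varphi(D)=0,\qquad\varphi'(s)=\operatorname{sign}(s-D)\min\{1,\operatorname{dist}(s,Z)\}.
$$
Then $\varphi$ is nonnegative, $1$-smooth and constant on $[-1,1]$, with $\varphi(0)\le D$. For $x\in\mathbb R^J$, let $\delta(x)=\operatorname{dist}(x,Z^J)$. We have
$$
\Big\|\nabla\sum_{j\in J}\varphi(x_j)\Big\|\ge\min\{1,\delta(x)\}.\tag{8}
$$

The set $Z^J$ is a union of boxes at mutual distance at least $D-1$. Their closed $(1+D/4)$-neighborhoods are disjoint, and we call them *cells*. The *stage* of a cell is the least $j\in J$ at which its box has the factor $[-1,1]$. Only the cell of $\{D\}^J$ has no stage.

*Step 2: The instance.* Fix a smooth $\xi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Set
$$
c_1=\frac1{2+24\|\xi'\|_\infty},\qquad\alpha=\frac{c_1}{4D\sqrt n},\qquad R=\frac{\sqrt n+2}\alpha,\qquad m=\frac12 .
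$$
Write $x_j=\langle e_j,\Pi_R(w)\rangle$ for $j\in J$, and define
$$
\tilde f_i(w)=\sum_{j\in J}\varphi(x_j)+\frac\alpha2\|w\|^2,
$$
$$
\chi_j(\mathbf P)=\min\Big\{1,\ \frac6M\sum_{\mathbf p\in\mathbf P}\ \max_{j-1\le l\le n}\big(2\langle e_l,\mathbf p\rangle-1\big)_+\Big\}.
$$
If $x$ lies in a cell of stage $j$, put
$$
\tilde\Phi_i=c_1\big(3-\chi_j(\mathbf P)\,\xi(\delta^2)\,x_j\big),\qquad
\tilde{\mathbf r}_i=\Big(1-\frac{4(\delta-1)_+}D\Big)e_{j-2}.
$$
Elsewhere, put $\tilde\Phi_i=3c_1$ and $\tilde{\mathbf r}_i=0$.

*Step 3: Regularity.* Within a cell, $\delta^2$ is the squared distance to a convex set. Its gradient is therefore $2$-Lipschitz and has norm $2\delta$. On the support of $\xi(\delta^2)$, which lies in the interior of the cell, we have $\delta\le2$ and $|x_j|\le3$.

Consequently, $0\le\tilde\Phi_i\le6c_1$, $\|\nabla_x\tilde\Phi_i\|\le1/2$, and $\tilde\Phi_i$ is $C$-smooth in $x$. The cells are disjoint, so these bounds do not depend on their number. Composition with $\Pi_R$ adds at most $C(\sqrt n+1)/R\le C$ to the smoothness constants. Also $\tilde F_i(0;\cdot)\le nD+3\le CTD$. This proves (P1).

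Each $\chi_j$ is $(12/\sqrt M)$-Lipschitz. The encoder has norm at most one, is $(4/D)$-Lipschitz on each cell, and vanishes on cell boundaries. This proves (P2).

*Step 4: Alternation.* Consider a client with the parity of $t$, near a $t$-blind query. All its coordinates $x_l$ with $l>t$ lie in $(-1,1)$. They therefore affect neither $\varphi$, nor $\delta$, nor the cell. The terms with $l>t$ in every $\chi_j$ vanish.

If $x$ is in a cell, its stage satisfies $j\le t$ or $j=t+2$. In the latter case, $\chi_j=0$. In both cases, the encoder uses only $e_{j-2}$, with $j-2\le t$. Hence truncation at level $t$ changes nothing.

*Step 5: Individual gradients.* Call a client *resting* if $\|w\|<R$ and $\delta(x)\le1$. We claim that its gradient has norm at least $c_1/2$ if it is not resting, or if it rests at stage $j$ with $\chi_j=1$.

If $\|w\|\ge R$, the norm is at least $\alpha R-\sqrt n-1/2\ge1$. Suppose now that $\|w\|<R$, so that $\Pi_R$ is locally the identity.

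If some $|x_l|>2D$, then $\tilde\Phi_i$ is locally constant. The derivative along $e_l$ is $\operatorname{sign}(x_l)+\alpha x_l$, which has magnitude at least one.

Otherwise, the quadratic term contributes a vector of norm at most $2\alpha D\sqrt n=c_1/2$ to the coordinates in $J$. If $\delta>1$, then (8) gives a gradient norm of at least $1-1/2-c_1/2\ge c_1/2$. If the client rests at stage $j$ with $\chi_j=1$, its derivative along $e_j$ is at most
$$
\varphi'(x_j)-c_1+c_1/2\le-c_1/2 .
$$
This proves the claim.

*Step 6: Many clients have large gradients.* Take a tuple of $T$-blind models. If the nonresting clients have weight at least $1/12$, then (7) follows from Step 5.

Otherwise, the resting clients have weight greater than $11/12$. Each has a stage, because its last coordinate has index greater than $T$ and so lies in $(-1,1)$. Let $j_0$ be the least index for which resting clients at stages at most $j_0$ have weight at least $1/12$.

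All clients at stage $j_0$ belong to one group, so their weight is at most $2/3$. Resting clients at stages above $j_0$ therefore have weight at least
$$
\frac{11}{12}-\frac1{12}-\frac23=\frac16 .
$$
Their prototypes are vectors $e_l$ with $l\ge j_0-1$. Hence $\chi_j=1$ for every $j\le j_0$. Step 5 now applies to clients of total weight at least $1/12$, which gives (7) with $c=c_1^2/48$. $\square$

The second instance gives a bound independent of $T$. It uses a version of the path construction of [14], [15].

**Lemma 4 (A map with large displacement).** *For each $n\ge1$, there is a $C$-Lipschitz map $\Psi:\mathbb R^{n+1}\to\mathbb R^{n+1}$, with coordinates $0,\dots,n$ and $\|\Psi\|\le1$, such that:*

*(a) If $q\ge0$ and $x_j=0$ for all $j>q$, then $\Psi_j(x)=0$ for all $j>q+3$.*

*(b) If $x_n=0$, then $\|x-\Psi(x)\|_\infty\ge1/32$.*

*Proof.* Let $\gamma:[0,n]\to\mathbb R^{n+1}$ interpolate the standard basis vectors linearly, and extend it constantly beyond both ends. Put $\delta(x)=\min_s\|x-\gamma(s)\|_\infty$.

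Suppose that $\delta(x)<1/8$, with a nearest point in $\gamma([k,k+1])$, where $0\le k<n$. The numbers $y_j=(x_j-1/8)_+$ vanish outside $\{k,k+1\}$ and sum to at least $1/2$. Thus
$$
s(x)=\frac{\sum_jjy_j}{\sum_jy_j}=k+\frac{y_{k+1}}{y_k+y_{k+1}}
$$
is locally $C$-Lipschitz on $\{\delta<1/8\}$. Moreover, $x_{k^*}\ge3/8$ for some $k^*\in\{k,k+1\}$.

Let $u_1$ and $u_2$ be $32\delta-1$ and $32\delta-2$, each clipped to $[0,1]$. Define
$$
\Psi(x)=(1-u_2)\,\gamma\big(s(x)+3-6u_1\big)+u_2\,\gamma(0),
$$
with $\Psi(x)=\gamma(0)$ when $\delta\ge3/32$. This map is locally $C$-Lipschitz everywhere, hence globally $C$-Lipschitz, and $\|\Psi\|\le1$. Under the hypothesis of (a), $s(x)\le q$ whenever $s(x)$ is defined. This proves (a).

For (b), there are three cases.

- If $\delta\in[1/32,2/32]$ or $\delta\ge3/32$, then $\Psi(x)$ lies on the path. Its distance from $x$ is at least $\delta$.
- If $\delta<1/32$, then $\Psi(x)$ is supported on indices at least $\min\{k+3,n\}$. Since $x_n=0$, we have $k^*<n$, so $\Psi_{k^*}(x)=0$.
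- If $\delta\in(2/32,3/32)$, then $\Psi(x)$ is supported on indices at most $\max\{k-2,0\}$. If $k^*\ge1$, again $\Psi_{k^*}(x)=0$. If $k^*=0$, then $\Psi(x)=\gamma(0)$ lies on the path.

In every case, the displacement is at least $1/32$. $\square$

**Lemma 5 (A long chain with bounded gap).** *For every $T$, there is an alternating instance satisfying (P1) and (P2) with $D=H=1$, such that every tuple of $T$-blind models obeys (7).*

*Proof.* Let $n=3(T+1)$, $U_0=\{e_0\}$, and $U_t=\{e_{3t-2},e_{3t-1},e_{3t}\}$ for $1\le t\le T+1$. Take $R=4$ and $m=1/64$. Define
$$
\bar{\mathbf p}=\frac1M\sum_{\mathbf p\in\mathbf P}\mathbf p,\qquad x_j=\langle e_j,\bar{\mathbf p}\rangle,\qquad\hat x_j=\operatorname{sign}(x_j)(|x_j|-m)_+ .
$$
Let $W_i$ be the weight of the group of client $i$. Let $J_i$ index the vectors in blocks of that group's parity. Put
$$
v_i(\mathbf P)=\frac1{W_i}\sum_{j\in J_i}\Psi_j(\hat x)e_j ,
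$$
and set
$$
\tilde f_i=\tfrac12\|w\|^2,\qquad\tilde\Phi_i=24-\langle\Pi_4(w),v_i(\mathbf P)\rangle,\qquad\tilde{\mathbf r}_i=\Pi_4(w).
$$
We have $\|v_i\|\le3$ and $\|\Pi_4\|\le8$, and $\bar{\mathbf p}$ is $M^{-1/2}$-Lipschitz in $\mathbf P$. Properties (P1) and (P2) follow.

Near a $t$-blind query, $\hat x_j=0$ for $j>3t$. By Lemma 4(a), $\Psi(\hat x)$ involves no block after $U_{t+1}$. A client with the parity of $t$ discards block $U_{t+1}$. The instance is therefore alternating.

If $\|w_i\|\le4$, then $\nabla\tilde F_i=\Pi_4(w_i)-v_i$. Otherwise, $\|\nabla\tilde F_i\|\ge1$, while $\|\Pi_4(w_i)-v_i\|\le11$. In both cases,
$$
\|\nabla\tilde F_i\|\ge\|\Pi_4(w_i)-v_i\|/11 .
$$
At $\mathbf P=\mathbf P(\mathbf w)$, we have $\sum_i\pi_i\Pi_4(w_i)=\bar{\mathbf p}$ and $\sum_i\pi_iv_i=\sum_j\Psi_j(\hat x)e_j$. For $T$-blind models, $\hat x_n=0$. Lemma 4(b) then gives
$$
\sum_i\pi_i\|\nabla\tilde F_i\|\ge\frac{\|x-\Psi(\hat x)\|_\infty}{11}\ge\frac1{11}\Big(\frac1{32}-\frac1{64}\Big).
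$$
Jensen's inequality yields (7). $\square$

**Proof of Theorem 2.**

*Step 1: Rescaling.* Take either instance, and fix the constant $C\ge1$ of (P1) and (P2). For $\theta>0$, put
$$
\mu=\frac{2C\theta}\ell,\qquad\varsigma=\frac{C\theta\mu}{\lambda\Gamma\sqrt M},
$$
and define
$$
f_i(w)=\theta\mu\tilde f_i(w/\mu),\qquad
\lambda\Phi_i(w;\mathbf P)=\theta\mu\tilde\Phi_i(w/\mu;\mathbf P/\varsigma),\qquad
\mathbf r_i(w)=\varsigma\tilde{\mathbf r}_i(w/\mu).
$$
Both $f_i$ and $\lambda\Phi_i$ are nonnegative and $(\ell/2)$-smooth, and $\Phi_i$ is $\Gamma$-Lipschitz in $\mathbf P$. With $L_{\inf}=0$, the remaining quantities satisfy
$$
\lambda\Phi_i\le\frac{2C^2\theta^2}\ell,\qquad
\|\mathbf r_i\|\le\frac{4C^3\theta^2}{\ell b},\qquad
\operatorname{Lip}(\mathbf r_i)\le\frac{C^2\theta}{D\rho}L_w,\qquad
F_i(0;\cdot)\le\frac{2C^2\theta^2H}\ell .
$$
All assumptions therefore hold, with exact gradients, when
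$$
\theta^2=c\min\{\ell b,\ D^2\rho^2,\ \ell\Delta/H\}
$$
for a sufficiently small absolute $c$.

Gradients scale by $\theta$, and queried prototypes have normalized norm at most $1/\varsigma$. By Lemma 2 and (7), the left side of (4), averaged over the orthonormal vectors, is at least $c\theta^2$. Some fixed choice of these vectors attains this bound.

*Step 2: Choice of parameters.* Lemma 5 and $\Delta\ge b$ give the lower bound $c\min\{\ell b,\rho^2\}$. Now let $D=(\ell\Delta/(T\rho^2))^{1/3}$, so that
$$
D^2\rho^2=\frac{\ell\Delta}{TD}=\Big(\frac{\ell\rho\Delta}T\Big)^{2/3}.
$$
If $D<10$, this quantity is below $100\rho^2$, and the bound from Lemma 5 implies (4). If $D\ge10$, it exceeds $\rho^2$, and Lemma 3 gives (4). $\square$

**Proof of Corollary 2.** For the upper bound, apply Corollary 1 with $\varepsilon=1024\mathcal R$. Then $4K_0\le K$. If the minimum in $\mathcal R$ equals $\ell b$, case 2 applies. Otherwise, $\rho\le\sqrt\varepsilon/32$ and $2048\,\ell\rho\Delta\varepsilon^{-3/2}\le T$, so case 1 applies.

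For the lower bound, we use the following result of [10], [11]. For $\epsilon\le c\sqrt{L\Delta}$, a randomized algorithm needs $\Omega(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ unbiased gradient calls of variance at most $\sigma^2$ to guarantee $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$ on all $L$-smooth functions with initial gap at most $\Delta$, in arbitrary dimension.

Give such a function to one client, and set all other losses, all regularizers and all encoders to zero. Since $K\ge\max\{1,\sigma^2/(L\Delta)\}$, the error is at least $c(L\Delta/K+\sigma\sqrt{L\Delta/K})$. The larger of this bound and (4) is at least $c\mathcal R$, after decreasing $c$. $\square$

### D. The Contrastive Losses

The argument uses the orthogonality of a gradient to a symmetry direction, as in [17]. Class imbalance plays the role of the phase lag in the oscillator model of [16].

**Proof of Theorem 3.**

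*Step 1: The instance.* Put
$$
\nu=\frac{1-e^{-1/\tau}}2,\qquad\beta=\frac{\kappa\nu\tau}{8\tau+2},\qquad z_0=\frac{\sin\beta}\tau .
$$
Then $\beta+z_0/4\le\kappa\nu/8$. Let $\mathbf u(y)=(e^{\mathrm iy},1)/\sqrt2\in\mathbb C\times\mathbb R=\mathbb R^3$.

Class $\pm$ consists of copies of the input $\mathbf u(\pm\beta)$. A model is $w=(\omega,\psi_+,\psi_-)$. Its encoder rotates the input to $\mathbf u(\omega\pm\beta)$, and its classifier has logits $\langle\mathbf u(\psi_c),\mathbf r\rangle$.

All prototypes and their averages lie in the compact convex set of vectors with norm at most one and last coordinate $1/\sqrt2$. On this set, the losses are smooth in the prototypes. They are also smooth and periodic in $w$. Hence the assumptions hold with finite constants.

The classification loss is invariant under a common shift of the three parameters, and $\Phi_i$ does not depend on $\psi_\pm$. Taking the inner product of the gradient with $(1,1,1)$ gives
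$$
\|\nabla F_i\|\ge\lambda|\partial_\omega\Phi_i|/\sqrt3.\tag{9}
$$

*Step 2: One contrastive term.* Every anchor pair in (2) has the form $(\zeta e^{\pm\mathrm i\beta},1)/\sqrt2$ with $|\zeta|\le1$. For $\mathbf P_j$, we have $\zeta=e^{\mathrm i\omega_j}$. For $\mathbf Q_i$, we have $\zeta=\zeta_i:=\sum_j\alpha_{ij}e^{\mathrm i\omega_j}$, where
$$
\alpha_{ij}\propto e^{X_{ij}/(2\tau)},\qquad X_{ij}=\cos(\omega_i-\omega_j).
$$
Put $x=\omega-\arg\zeta$, $n(\zeta)=\sqrt{2/(1+|\zeta|^2)}\ge1$, and $z=z_0n(\zeta)|\zeta|\le z_0$. Direct substitution gives
$$
\phi_i=\frac{1+\kappa}2\log\big(1+e^{-z\sin(x+\beta)}\big)+\frac{1-\kappa}2\log\big(1+e^{z\sin(x-\beta)}\big).
$$
The logistic function $\operatorname{sig}$ satisfies $|\operatorname{sig}(y)-1/2|\le|y|/4$. Hence both numbers $\cos(x\pm\beta)\operatorname{sig}(\mp z\sin(x\pm\beta))$ are within $\beta/2+z/8$ of $\frac12\cos x$. Differentiating, we obtain
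$$
-\partial_\omega\phi_i\ge\frac\kappa2z\cos x-z_0\Big(\frac\beta2+\frac{z_0}8\Big).
$$
Let $A_i=\sum_j\alpha_{ij}X_{ij}$ and $B_i=\frac1N\sum_jX_{ij}$. Summing the terms of (2) at $\omega=\omega_i$ yields
$$
-\partial_\omega\Phi_i\ge\frac{\kappa z_0}2\big(n(\zeta_i)A_i+B_i\big)-\frac{\kappa\nu z_0}8.\tag{10}
$$

*Step 3: The similarity weights.* Under weights proportional to $e^{sX_{ij}}$, the derivative in $s$ of the mean of $X_{ij}$ is its variance. For $s\ge0$, each weight is at least $e^{-2s}/N$. This variance is therefore at least $e^{-2s}V_i$, where $V_i=\frac1N\sum_jX_{ij}^2-B_i^2$. Integrating over $[0,1/(2\tau)]$ gives
$$
A_i\ge B_i+\nu V_i .
$$
Let $m_q=\frac1N\sum_je^{\mathrm iq\omega_j}$. Then
$$
\frac1N\sum_iB_i=|m_1|^2,\qquad|B_i|\le|m_1|,\qquad\frac1{N^2}\sum_{i,j}X_{ij}^2=\frac{1+|m_2|^2}2\ge\frac12 .
$$
Consequently,
$$
\frac1N\sum_i(A_i+B_i)\ge2|m_1|^2+\nu\Big(\frac12-|m_1|^2\Big)\ge\frac\nu2.\tag{11}
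$$

*Step 4: Conclusion.* For every $i$,
$$
|\partial_\omega\Phi_i|\ge\frac{\kappa z_0}2(A_i+B_i)-\frac{\kappa\nu z_0}8 .
$$
If $A_i\ge0$, this follows from (10) and $n(\zeta_i)\ge1$. If $A_i<0$, then $B_i\le A_i<0$, and the right side is negative.

By (11), the average of $|\partial_\omega\Phi_i|$ is at least $\kappa\nu z_0/8$. Inequality (9) and Jensen's inequality prove the theorem with $c_{\tau,\kappa}=(\kappa\nu z_0)^2/192$. $\square$
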